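# Prior Holes and Blurred Samples Are Unavoidable in Variational Autoencoders with a Variance Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational autoencoders (VAE) often reconstruct well and sample poorly. The usual diagnosis is that the prior puts mass on "holes", regions that the encoder hardly visits. It has remained open whether holes come from limited networks and imperfect training, or persist at the global optimum. We prove that they persist whenever the encoder variance is bounded below by a constant $c$, for any network capacity and any latent dimension. If the latent variable determines a label of min-entropy $H$ with error $\varepsilon$, the aggregate posterior is at total variation distance at least $1-\varepsilon-\mathcal O(\log H/\sqrt H)$ from the prior. For Gaussian encoders with variances in $[c,1/c]$ and data in $\{0,1\}^d$, the worst-case gap between the best log-likelihood and the best ELBO is $(1+o(1))\sqrt{2c(\log 2)\,d\log d}$. Finally, on data with exponentially many well-separated modes, a sample from the ELBO maximizer is at distance $\Omega(d)$ from every data point with probability tending to one. Maximum likelihood in the same generative model recovers the data distribution exactly.

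## 1 INTRODUCTION

A variational autoencoder (Kingma and Welling, 2014; Rezende et al., 2014) is trained on latent variables produced by an encoder, but generates from latent variables drawn from a Gaussian prior. Its samples can be trusted when the aggregate posterior, which is the law of the encoded data, is close to the prior. The Evidence Lower Bound (ELBO) penalizes the divergence between these two laws (Hoffman and Johnson, 2016), so one might expect enough capacity to make them agree.

In experiments they do not agree (Rosca et al., 2018). This *prior hole problem* (Rezende and Viola, 2018) has motivated adversarial matching (Makhzani et al., 2015) and many learned priors (Tomczak and Welling, 2018; Bauer and Mnih, 2019; Aneja et al., 2021). Blurred outputs are commonly attributed to overlap between the encodings of different data points (Zhao et al., 2017).

Existing theory does not decide whether these failures survive at the optimum. With arbitrary encoder distributions, the optimal encodings tile the prior and leave no holes (Rezende and Viola, 2018). For Gaussian encoders, Doersch (2016) proves in dimension one that the approximation error vanishes as the variances tend to zero, and Dai and Wipf (2019) extend this to higher dimensions. Doersch observes that this limit scales gradients badly, and asks how large the error is in more practical settings. In the other direction, Shekhovtsov et al. (2022) characterize the exponential-family VAE whose ELBO is exactly tight, and Yacoby et al. (2020) exhibit examples where the ELBO misestimates the data distribution. These works do not determine how the error grows with the dimension.

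Two other lines of work are related. Gaussian isoperimetry shows that a Lipschitz generator must place mass between separated modes (Salmona et al., 2022; Issenhuth et al., 2023). In information theory, reliable decoding over a fixed memoryless channel requires a square-root backoff from capacity (Polyanskiy et al., 2010), and the output laws of good codes have been studied in detail (Polyanskiy and Verdú, 2014). In our setting the decoder is only measurable, and the encoder chooses its own channel for each data point.

We resolve the question for encoders with a variance floor. Our contributions are the following.

- For arbitrary data and any training objective, an encoder that preserves a high-entropy label has an aggregate posterior nearly singular to the prior (Theorem 3.1).
- For Gaussian encoders on binary data, we find the worst-case ELBO gap with its exact leading constant. On the extremal distributions, holes account for the whole gap to first order (Theorem 3.3 and Corollary 3.4).
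- For diagonal encoders with polynomially many latent coordinates, the gap remains $d^{1/2-o(1)}$ even if the floor is as small as $\exp(-d^{o(1)})$ (Theorem 3.5).
- On separated data, almost all samples of the ELBO maximizer are far from the support (Theorem 3.6 and Corollary 3.7).

## 2 NOTATION AND BACKGROUND

**Notations.** Logarithms are natural. We write $\mathrm{Ent}$ for Shannon entropy, $\mathrm{KL}$ for relative entropy and $\gamma$ for the standard Gaussian law on $\mathbb R^k$. Throughout, $d\ge2$ and $c\in(0,1/2]$. The positive constants $C,C_0,\kappa$ depend only on $c$, and $C,\kappa$ may change between lines. The constants $C_1,\kappa_1$ are universal. No constant depends on $k$.

A *label* is a finite-valued function $M$ of the observation $X$. It has min-entropy at least $H$ if each value has probability at most $e^{-H}$. A *code of distance at least $D$* is a subset of $\{0,1\}^d$ whose distinct elements differ in at least $D$ coordinates.

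**Background.** Let $\pi$ be the data distribution. A VAE consists of a latent dimension $k$, an encoder $q_x(\mathrm dz)$ and a decoder $p(\mathrm dx|z)$. These define two joint laws,
$$
Q(\mathrm dx,\mathrm dz)=\pi(\mathrm dx)q_x(\mathrm dz),\qquad P(\mathrm dx,\mathrm dz)=\gamma(\mathrm dz)p(\mathrm dx|z).
$$
Expectations are under $Q$ unless indicated otherwise. The aggregate posterior is $\bar q=\int q_x\,\pi(\mathrm dx)$. Set
$$
K_x=\mathrm{KL}(q_x\|\gamma),\qquad g=\mathrm{KL}(\bar q\|\gamma),\qquad \Delta=\mathrm{KL}(Q\|P).
$$
We call $g$ the *mismatch* and $\Delta$ the *gap*. The ELBO is $\mathcal L=\mathbb E\log p(X|Z)-\mathbb EK_X$. When $\pi$ has a density with finite entropy, $\Delta=\mathbb E\log\pi(X)-\mathcal L$. The chain rule gives
$$
\mathbb EK_X=I(X;Z)+g,\qquad \Delta\ge g. \tag{1}
$$

On $\{0,1\}^d$, a *Bernoulli decoder* draws independent coordinates with means $G(z)$, where $G:\mathbb R^k\to[0,1]^d$ is any measurable map. Such a decoder can generate any $\pi$ exactly: partition $\mathbb R^k$ into cells of prior masses $\pi(x)$ and output $x$ on its cell. Thus $\Delta=-\mathrm{Ent}(\pi)-\mathcal L$ is the difference between the best log-likelihood in the model and the ELBO.

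## 3 THEORETICAL LIMITS OF VAE

### 3.1 Prior Holes in the General Setting

**Assumption 1.** For every $x$, the law $q_x$ is the convolution of a probability measure with $\mathcal N(0,cI_k)$.

Assumption 1 covers all Gaussian encoders with covariance at least $cI_k$, their mixtures, and any encoder followed by additive Gaussian noise of variance $c$. It does not restrict the dependence on $x$.

**Theorem 3.1.** *Let Assumption 1 hold, and let $M$ be a label of min-entropy at least $H\ge3$.*

*(i) Suppose that some function of $Z$ equals $M$ with probability at least $1-\varepsilon$. For every $\tau\in[1,H/2]$, there is a set $S$ such that*
$$
\gamma(S)\le e^{-\tau},\qquad \bar q(S)\ge1-\varepsilon-e^{-\tau}-\frac{C\tau}{\sqrt H}.
$$
*In particular, $\mathrm{TV}(\bar q,\gamma)\ge1-\varepsilon-C\log H/\sqrt H$.*

*(ii) Suppose that $X=(X',X'')$, that $M$ is a function of $X'$, and that some function of $X''$ equals $M$ with probability at least $1/2$. For every decoder under which $X'$ and $X''$ are independent given $z$,*
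$$
\Delta\ge\kappa\sqrt H-1.
$$

Part (i) involves neither the decoder nor the objective. It therefore also applies to the $\beta$-VAE and to methods that penalize the mismatch directly. Part (ii) applies to discrete and continuous data, including diagonal Gaussian decoders with learned variances. For example, two copies of a uniform string of $d/2$ bits already force a gap $\Omega(\sqrt d)$.

The proof considers the log-likelihood ratio between the encodings of one label and the prior. For equally likely labels, decoding requires this ratio to be at least about $H$, while matching the prior requires it to be at most about $H$. The variance floor spreads it over a range of order at least $\sqrt H$, so both requirements cannot be met.

### 3.2 Gaussian VAE: The Exact Gap

**Assumption 2.** For every $x$, $q_x=\mathcal N(\mu(x),\Sigma(x))$ with $cI_k\preceq\Sigma(x)\preceq c^{-1}I_k$.

For diagonal encoders, Assumption 2 amounts to clipping the log-variances. It controls the gradient and Hessian of $\log q_x$, as in the smoothness analysis of the ELBO by Surendran et al. (2025). Means are unrestricted, and full covariances are allowed.

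For $\pi$ on $\{0,1\}^d$, let $\Delta_c^*(\pi)$ be the infimum of $\Delta$ over all $k$, all encoders satisfying Assumption 2, and all Bernoulli decoders. We begin with two upper bounds.

**Proposition 3.2.** *Let $\pi$ be a law on $\{0,1\}^d$ with $\mathrm{Ent}(\pi)\le H$, and put $b=\log(1/c)$. Each bound below is achieved by a Bernoulli decoder and a diagonal Gaussian encoder with variances in $\{c,1\}$.*

*(i) For $k=|\operatorname{supp}\pi|$ and any $t\in[0,\sqrt{2\log d}]$,*
$$
\Delta\le t\sqrt{2cH}+d\,e^{-t^2/2}+C_1\log(d/c).
$$

*(ii) For any $k\ge C_1(1+d/b)$,*
$$
\Delta\le C_1\Big(\sqrt{H\log d/b}+\log d+b\Big).
$$

The next theorem shows that the first bound is optimal on separated data.

**Theorem 3.3.** *Fix $c$ and let $d\to\infty$. Let $\pi$ be uniform on a code of cardinality $e^H$ and distance at least $d^{1-o(1)}$, where $H/\log d\to\infty$. Define*
$$
\Gamma=\sqrt{2cH\log(d^2/H)}.
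$$
*Then $\Delta_c^*(\pi)=(1+o(1))\Gamma$. Moreover, consider any sequence of VAE with Bernoulli decoders that satisfies Assumption 2 and has $\Delta=\mathcal O(\Gamma)$. Its mismatch satisfies $g\ge(1-o(1))\Gamma$, and there are sets $S_d$ with*
$$
\bar q(S_d)\to1,\qquad \gamma(S_d)\le e^{-(1-o(1))\Gamma}.
$$

For an asymptotically optimal VAE, Theorem 3.3 and (1) give $g/\Delta\to1$. The approximation error thus consists, to first order, of the prior holes.

**Corollary 3.4.** *For fixed $c$, as $d\to\infty$,*
$$
\sup_{\pi\text{ on }\{0,1\}^d}\Delta_c^*(\pi)=(1+o(1))\sqrt{2c(\log2)\,d\log d}.
$$

### 3.3 Diagonal Encoders with a Vanishing Floor

Some restriction on the variances is necessary. With $c=1/d$ and $t=\sqrt{2\log d}$, Proposition 3.2(i) gives a gap $\mathcal O(\log d)$. However, that construction uses one latent coordinate per data point. When the latent dimension is moderate, lowering the floor helps much less.

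**Theorem 3.5.** *Let $\pi$ be uniform on a code of cardinality $e^H$ and distance at least $\delta d\ge2$, where $\delta\in(0,1]$. For every $c\in(0,1/2]$, every diagonal Gaussian encoder with variances at least $c$, and every Bernoulli decoder,*
$$
\Delta\ge\kappa_1\delta\sqrt{\frac{H}{\log(kd/c)}}-1.
$$

Here $c$ may depend on $d$, and the variances need no upper bound. For fixed $\delta$ and $H=\Theta(d)$, the gap is at least $d^{1/2-o(1)}$ whenever $\log(k/c)=d^{o(1)}$. If $b\le d^{1/3}$ and $C_1(1+d/b)\le k\le d^{\mathcal O(1)}$, Proposition 3.2(ii) shows that the optimal gap is $\sqrt{d/b}$ up to logarithmic factors in $d$.

### 3.4 Samples of the Optimal Decoder

For a given encoder, the ELBO is maximized by the decoder mean
$$
G(z)=\mathbb E[X\,|\,Z=z]. \tag{2}
$$
This holds for Bernoulli decoders and for Gaussian decoders with fixed variance. Since $\bar q$ has a positive density, (2) determines $G$ almost everywhere, including in the holes. To describe its behaviour there, write $w_m(z)=Q(M=m\,|\,Z=z)$.

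**Theorem 3.6.** *Let Assumption 2 hold, and let $M$ be a label of min-entropy at least $H>0$. Let $R\ge g+1$ be such that either $\sup_xK_x\le R$ or $\pi$ is supported on at most $e^R$ points. Then*
$$
\mathbb E_\gamma\sum_mw_m(Z)^2\le\omega:=C\,\frac RH\Big(\frac{g+1}{R}\Big)^{1/4}.
$$

When $H$ and $R$ are of order $d$, Theorem 3.6 gives a dichotomy. Either the mismatch costs a constant number of nats per coordinate, or no single label receives appreciable weight at a typical draw from the prior. In the second case, (2) averages many modes.

**Corollary 3.7.** *Let Assumption 2 hold, and let the decoder mean be (2).*

*(i) Under the assumptions of Theorem 3.6, suppose that the data lie on the sphere $\|x\|^2=d$ and that points with different labels are at squared distance at least $\delta d$. With probability at least $1-2\omega$ over $Z\sim\gamma$, the point $G(Z)$ is at distance at least $\delta\sqrt d/8$ from every data point.*

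*(ii) Let $\mathcal C$ be a code of distance at least $\delta d\ge3$, with $\delta\in(0,1]$, and put $r=\delta^2d/40$. Suppose that $\pi$ is supported on the Hamming balls of radius $r$ around the codewords and gives each ball mass at most $e^{-\rho d}$, where $\rho>0$. A sample $\widehat X$ from the VAE with Bernoulli decoder satisfies*
$$
\mathbb P\big(\operatorname{dist}(\widehat X,\operatorname{supp}\pi)\le r\big)\le\frac C\rho\Big(\frac{\Delta+1}{d}\Big)^{1/4}+e^{-\delta^2d/80}.
$$

*(iii) In the setting of (ii), fix $c,\delta,\rho$ and take any $k\ge C_1(1+d/\log(1/c))$. The ELBO has a maximizer over Bernoulli decoders and encoders satisfying Assumption 2. For every maximizer, the probability in (ii) is $\mathcal O((\log d/d)^{1/8})$. The same holds if encoders are required to be diagonal.*

The generated distribution is therefore at total variation distance $1-o(1)$ from $\pi$, although its log-likelihood per coordinate is asymptotically optimal. Theis et al. (2016) showed that good likelihood is compatible with bad samples. Corollary 3.7 shows that maximizing the ELBO can force this outcome.

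The blur does not require ambiguous encodings of the data. If $\pi$ is uniform on $\mathcal C$, Lemma D.4 shows that the maximizer's latent variable determines $X$ with probability $1-\mathcal O(\sqrt{\log d/d})$. The averaging takes place in the holes.

## 4 DISCUSSION

With a standard Gaussian prior and a fixed variance floor, prior holes cannot be removed by more data, larger networks, more latent coordinates or better optimization. They force a worst-case ELBO gap of order $\sqrt{d\log d}$ and, on separated data, make almost every sample of the optimal model invalid. A learned prior avoids the gap. For binary data, unit-variance encoders with distant means and prior $\bar q$ make it arbitrarily small.

The results have limits. The constants in Theorems 3.1 and 3.6 deteriorate as $c\to0$, and among our lower bounds only Theorem 3.5 is uniform in $c$. Corollary 3.7 concerns the exactly optimal decoder, and a finite network may behave differently in the holes. Theorems 3.1, 3.3 and 3.5 do not need that optimality. We have not optimized the exponent in Theorem 3.6. Extending the exact constant of Theorem 3.3 to all encoders satisfying Assumption 1 remains open.

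# Supplementary Materials

**Notations.** Write $\ell_x=\log(\mathrm dq_x/\mathrm d\gamma)$, $F=\mathrm d\bar q/\mathrm d\gamma$ and $f=\log F$. For a label $M$, let $\pi_m=Q(M=m)$, discarding values of probability zero. Let $F_m$ be the density with respect to $\gamma$ of $Z$ given $M=m$. Then
$$
F=\sum_m\pi_mF_m,\qquad w_m=\frac{\pi_mF_m}{F},\qquad Y:=\log\big(\pi_MF_M(Z)\big)\le f(Z).
$$

## A PROOFS FOR THE GENERAL SETTING

We use the following theorem of Lehec (2016), which sharpens a result of Eldan and Lee (2018).

**Theorem A.1 (Lehec).** *For each $\beta>0$ there is a constant $C_\beta$, independent of $k$, with the following property. If $h:\mathbb R^k\to(0,\infty)$ is smooth, $\int h\,\mathrm d\gamma=1$ and $\nabla^2\log h\succeq-\beta I_k$, then $\gamma(h>e^s)\le C_\beta e^{-s}/\sqrt s$ for all $s>0$.*

**Lemma A.2.** *Under the assumptions of Theorem 3.1, $Q(-\tau<Y\le\tau)\le C\tau/\sqrt H$ for all $\tau\in[1,H/2]$.*

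*Proof.* Given $M=m$, we can write $Z=Z_0+\sqrt c\,\xi$ with $\xi\sim\gamma$ independent of $Z_0$. Thus $F_m$ is smooth and positive, and
$$
\nabla^2\log F_m(z)=(1-c^{-1})I_k+c^{-2}\operatorname{Cov}(Z_0\,|\,Z=z,M=m)\succeq-c^{-1}I_k.
$$
By Theorem A.1, for $s>0$,
$$
Q\big(s<\log F_m(Z)\le s+1\,\big|\,M=m\big)\le e^{s+1}\gamma(F_m>e^s)\le C/\sqrt s.
$$
The event $-\tau<Y\le\tau$ places $\log F_m(Z)$ in an interval of length $2\tau$ whose left endpoint is $\log(1/\pi_m)-\tau\ge H/2$. Cover it by at most $3\tau$ unit intervals and average over $m$. ∎

The next lemma is the converse argument of Verdú and Han (1994), written for lists.

**Lemma A.3.** *If $L(z)$ is a set of at most $n$ labels for each $z$, then $Q(M\in L(Z),\,Y\le-\tau)\le ne^{-\tau}$.*

*Proof.* The probability equals $\int\sum_{m\in L(z)}\pi_mF_m(z)\mathbf 1\{\pi_mF_m(z)\le e^{-\tau}\}\,\gamma(\mathrm dz)$. ∎

### A.1 Proof of Theorem 3.1

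**Part (i).** Let $S=\{f>\tau\}$. Markov's inequality gives $\gamma(S)\le e^{-\tau}$. Lemma A.3 with $n=1$ gives $Q(Y\le-\tau)\le\varepsilon+e^{-\tau}$. Since $\bar q(S)\ge Q(Y>\tau)$, Lemma A.2 yields the bound on $\bar q(S)$. Taking $\tau=\log H$ gives the total variation bound.

**Part (ii).** Assume $\Delta<\infty$ and set $\tau=32(\Delta+1)$. By Lemma D.1(a) and (1), $\mathbb Ef(Z)_+\le\Delta+1$. Hence $Q(Y>\tau)\le1/32$.

Let $M''$ be the function of $X''$ in the statement. Define
$$
L(z)=\{m:p(M=m|z)>e^{-\tau/2}\},\qquad E=\{M=M'',\ M\notin L(Z)\}.
$$
Under $P$, the variables $M$ and $M''$ are independent given $Z$, so
$$
P(E\,|\,Z=z)=\sum_{m\notin L(z)}p(M=m|z)\,p(M''=m|z)\le e^{-\tau/2}.
$$
Lemma D.1(c) gives $Q(E)\le2(\Delta+1)/\tau=1/16$. Since $|L(z)|\le e^{\tau/2}$, Lemma A.3 gives
$$
Q(Y\le-\tau)\le Q(M\ne M'')+Q(E)+e^{-\tau/2}\le\tfrac12+\tfrac1{16}+e^{-16}.
$$
Consequently $Q(-\tau<Y\le\tau)\ge1/4$. By Lemma A.2, either $\tau>H/2$ or $C\tau/\sqrt H\ge1/4$. In both cases $\tau\ge\kappa\sqrt H$. ∎

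## B GAUSSIAN VAE ON BINARY DATA

### B.1 Proof of Proposition 3.2

Both constructions use threshold decoding (Feinstein, 1954). The first is a form of orthogonal signalling (see Polyanskiy et al., 2011), and the second is a Gaussian random code.

**A common decoder.** Let $B_x\subset\mathbb R^k$ be given for each $x\in\operatorname{supp}\pi$. If $z$ lies in exactly one set $B_x$, the decoder outputs $x$ with each bit flipped independently with probability $1/d$. Otherwise it outputs a uniform string. Put
$$
\varepsilon_1=Q(Z\notin B_X),\qquad\varepsilon_2=Q(Z\in B_{x'}\text{ for some }x'\ne X).
$$
The loss $-\log p(X|Z)$ is at most $2$ if $Z$ lies only in $B_X$. It equals $d\log2$ if $Z$ lies in no set, and it never exceeds $d\log d$. Therefore
$$
\Delta\le\mathbb EK_X-\mathrm{Ent}(\pi)+2+\varepsilon_1d+\varepsilon_2\,d\log d. \tag{3}
$$

**Part (i).** Index the latent coordinates by $\operatorname{supp}\pi$. Set $a_x=\sqrt{2\log(d/\pi(x))}$ and $B_x=\{z_x>a_x\}$. Under $q_x$, let $z_x\sim\mathcal N(a_x+t\sqrt c,\,c)$ and let the other coordinates be independent standard Gaussians.

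The Gaussian tail bound gives $\varepsilon_1\le e^{-t^2/2}$ and $\varepsilon_2\le\sum_x\pi(x)/d=1/d$. Moreover, $K_x\le(a_x+t\sqrt c)^2/2+b/2$. By Jensen's inequality,
$$
\mathbb EK_X\le\mathrm{Ent}(\pi)+\log d+t\sqrt{2c(H+\log d)}+\frac{ct^2+b}{2}.
$$
Substituting in (3) and using $t^2\le2\log d$ proves (i).

**Part (ii).** Let $\tau=\log d$ and
$$
h_x=\log\frac{2d}{\pi(x)+2^{-d}},\qquad n_x=\Big\lceil\frac2b\Big(\sqrt{h_x+4\tau}+\sqrt{8\tau/b}\Big)^2\Big\rceil.
$$
Then $\sum_xe^{-h_x}\le1/d$ and $\mathbb Eh_X\le\mathrm{Ent}(\pi)+2\tau$. Since $h_x=\mathcal O(d)$ and $b\ge\log2$, we have $n_x\le k$ if $C_1$ is large enough. The definition of $n_x$ also gives
$$
n_xb/2-2\sqrt{n_x\tau}-4\tau\ge h_x. \tag{4}
$$

For $j\le n_x$, give coordinate $j$ of $q_x$ variance $c$ and a random mean $\mu_j(x)\sim\mathcal N(0,1-c)$, independently over $j$ and $x$. The remaining coordinates are standard Gaussian. Let $B_x=\{\ell_x\ge h_x\}$. We average (3) over the means.

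Given $X=x$, the variable $Z$ now has law $\gamma$ and is independent of the means of every $x'\ne x$. As $\gamma(B_{x'})\le e^{-h_{x'}}$, the average of $\varepsilon_2$ is at most $1/d$.

Write $Z_j=\mu_j(x)+\sqrt c\,\xi_j$ for $j\le n_x$. The Gaussians $Z_j\pm\xi_j$ are independent with variances $2\pm2\sqrt c$. Hence
$$
\ell_x(Z)=\frac{n_xb}2+\frac12\sum_{j\le n_x}(Z_j^2-\xi_j^2)=\frac{n_xb}2+\sqrt{1-c}\sum_{j\le n_x}\zeta_j\zeta_j',
$$
where all $\zeta_j,\zeta_j'$ are independent standard Gaussians. For $0\le\theta\le1/2$, we have $\mathbb Ee^{-\theta\zeta_j\zeta_j'}=(1-\theta^2)^{-1/2}\le e^{\theta^2}$. Chernoff's bound with $\theta=\min\{1/2,\sqrt{\tau/n_x}\}$ gives
$$
\mathbb P\Big(\sum_{j\le n_x}\zeta_j\zeta_j'\le-2\sqrt{n_x\tau}-4\tau\Big)\le e^{-\tau}.
$$
By (4), the average of $\varepsilon_1$ is at most $1/d$.

Finally, the average of $K_x$ is
$$
n_xb/2\le h_x+4\tau+2\sqrt{8\tau(h_x+4\tau)/b}+8\tau/b+b/2.
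$$
Jensen's inequality and (3) give the claimed bound on average. It therefore holds for some choice of the means. ∎

### B.2 Proof of Theorem 3.3

Let $T=\log(d^2/H)$. For large $d$, we have $\log d\le T\le2\log d$, so $\sqrt H+\log d=o(\Gamma)$. Proposition 3.2(i) with $t=\sqrt T$ gives $\Delta_c^*(\pi)\le(1+o(1))\Gamma$. By (1), it remains to prove the assertions about sequences with $\Delta=\mathcal O(\Gamma)$.

**Decoding makes the lower tail small.** By Lemma D.4, $X$ can be decoded from $Z$ with error $\varepsilon\le d^{o(1)}\sqrt H/d$. Take $M=X$, so that $Y=\ell_X(Z)-H$, and put $H'=H-\log d$. Lemma A.3 gives $Q(\ell_X(Z)\le H')\le\varepsilon+1/d$.

Call $x$ *good* if
$$
q_x(\ell_x\le H')\le\varepsilon':=(\varepsilon+1/d)\log d.
$$
By Markov's inequality, $X$ is good with probability at least $1-1/\log d$. Also, $\varepsilon'\le e^{-(1-o(1))T/2}$.

**A small lower tail forces a large mean.** Let $x$ be good, and let $v_x$ be the variance of $\ell_x$ under $q_x$. For large $d$, Lemma D.1(a) gives $K_x\ge(1-\varepsilon')H'-1\ge H/2$. Lemma D.2 then gives $v_x\ge cH$, so $v_x/T\to\infty$ uniformly over good $x$.

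Fix $\eta\in(0,1/4)$ and put $t=(1-\eta)\sqrt T$. By Lemma D.3, for large $d$,
$$
q_x\big(\ell_x\le K_x-t\sqrt{v_x}\big)\ge e^{-(1+\eta)t^2/2}\ge e^{-(1-\eta)T/2}>\varepsilon'.
$$
It follows that $K_x-t\sqrt{v_x}>H'$. In particular, $v_x\ge2cK_x\ge2cH'$.

**Conclusion.** By Chebyshev's inequality, with $q_x$-probability at least $1-1/(\eta^2T)$,
$$
\ell_x\ge K_x-\eta\sqrt{Tv_x}\ge H'+(1-2\eta)\sqrt{2cH'T}\ge H+(1-3\eta)\Gamma.
$$
Since $f\ge\ell_x-H$, the set $S_d=\{f\ge(1-3\eta)\Gamma\}$ satisfies $\bar q(S_d)\to1$. Markov's inequality gives $\gamma(S_d)\le e^{-(1-3\eta)\Gamma}$, and Lemma D.1(a) gives $g\ge(1-3\eta)\Gamma\,\bar q(S_d)-1$. Letting $\eta$ tend to zero slowly enough completes the proof. ∎

### B.3 Proof of Corollary 3.4

The upper bound is Proposition 3.2(i) with $H=d\log2$ and $t=\sqrt{\log d}$.

For the lower bound, take a maximal code of distance at least $D=\lceil d/\log d\rceil$. The balls of radius $D$ around its words cover the cube, and each has $e^{o(d)}$ points. Thus $H=(1-o(1))d\log2$, and Theorem 3.3 applies. ∎

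### B.4 Proof of Theorem 3.5

Set $B=g+1+\mathrm{Ent}(X|Z)$. Fano's inequality and Lemma D.4 give $\mathrm{Ent}(X|Z)\le1+6(\Delta+1)/\delta$, and hence $B\le8(\Delta+1)/\delta$. It suffices to prove
$$
B\ge\frac1{144}\sqrt{H/\lambda},\qquad\text{where }\lambda=\log(k+1)+\tfrac12\log(5d/c). \tag{5}
$$
Since $B\ge1$ and $\lambda\ge1$, we may assume $H\ge8$ and $B\le H/8$.

**Half of the encodings have small fluctuations.** Taking $M=X$, we have $\ell_X(Z)-H=f(Z)+\log w_X(Z)$. Lemma D.1(a) gives $\mathbb E|\ell_X(Z)-H|\le B$. Thus the set $\mathcal G$ of codewords with $\mathbb E_{q_x}|\ell_x-H|\le2B$ has probability at least $1/2$. For $x\in\mathcal G$,
$$
K_x\le H+2B\le2d,\qquad\mathbb E_{q_x}|\ell_x-K_x|\le4B.
$$
A polynomial $W$ of degree at most two in Gaussian variables satisfies $\|W\|_4\le3\|W\|_2$ (Janson, 1997, Theorem 5.10). Hölder's inequality then gives $\|W\|_2\le9\|W\|_1$. The variance $v_x$ of $\ell_x$ under $q_x$ is therefore at most $(36B)^2$.

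**Such encodings carry little information.** Consider the reference law
$$
\nu=\frac{k}{k+1}\mathcal N(0,1)+\frac1{k+1}\mathcal N(0,5d).
$$
Fix $x\in\mathcal G$, and let $\mathcal N(\mu_j,u_j)$ be coordinate $j$ of $q_x$. Let $K_j$ and $v_j$ be its contributions to $K_x$ and $v_x$ in (10) below.

If $u_j\ge1/2$, then $K_j\le v_j$ by (11), so
$$
\mathrm{KL}(\mathcal N(\mu_j,u_j)\|\nu)\le v_j+1/k.
$$
If $u_j<1/2$, then $v_j\ge1/8$ and $\mu_j^2+u_j\le2K_x+1\le5d$. Comparison with the second component of $\nu$ gives
$$
\mathrm{KL}(\mathcal N(\mu_j,u_j)\|\nu)\le\lambda\le8\lambda v_j.
$$
Summing over $j$ yields $\mathrm{KL}(q_x\|\nu^{\otimes k})\le1+8\lambda(36B)^2$.

The same quantity bounds the mutual information of $X$ and $Z$ conditionally on $X\in\mathcal G$. That mutual information is at least $H-\log2-2\,\mathrm{Ent}(X|Z)\ge H-1-2B$. Hence
$$
H/2\le H-2-2B\le8\lambda(36B)^2,
$$
which gives (5). ∎

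## C SAMPLES OF THE OPTIMAL DECODER

### C.1 Proof of Theorem 3.6

We show that the weights $w_m$ have small total Dirichlet energy under the prior. The logarithmic Sobolev inequality then prevents them from being close to indicators of exponentially small sets. The integration by parts in Step 3 is akin to the derivation of overlap identities for spin glasses (Ghirlanda and Guerra, 1998).

Let $\mathcal Ah=\operatorname{tr}\nabla^2h-z\cdot\nabla h$ be the Ornstein–Uhlenbeck generator, so that $\mathbb E_\gamma[h_1\mathcal Ah_2]=-\mathbb E_\gamma[\nabla h_1\cdot\nabla h_2]$. Define
$$
U_x=e^{-\ell_x}\mathcal Ae^{\ell_x},\qquad\widetilde Q(\mathrm dx,\mathrm dz)=\gamma(\mathrm dz)\,Q(\mathrm dx|z),\qquad\tilde g=\mathrm{KL}(\widetilde Q\|Q)=-\mathbb E_\gamma f.
$$
Under either hypothesis on $R$, the coefficients of the quadratic polynomials $\ell_x$ are bounded uniformly in $x$. The functions $f$ and $w_m$ are therefore smooth, and they and their first two derivatives grow at most polynomially. This justifies the differentiations and integrations by parts below.

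**Step 1: reversing the divergence.** Differentiation gives $\nabla f(z)=\mathbb E[\nabla\ell_X(z)\,|\,Z=z]$ and
$$
\nabla^2f(z)=\mathbb E[\nabla^2\ell_X\,|\,Z=z]+\operatorname{Cov}(\nabla\ell_X(z)\,|\,Z=z)\succeq-c^{-1}I_k.
$$
Under either hypothesis, (1) gives $\mathbb EK_X\le2R$. Jensen's inequality and Lemma D.2 then give $\mathbb E_{\bar q}\|\nabla f\|^2\le CR$.

By the transport inequality of Talagrand (1996), there is a coupling of $Z\sim\bar q$ and $Z'\sim\gamma$ with $\mathbb E\|Z-Z'\|^2\le2g$. Taylor's formula and the Cauchy–Schwarz inequality yield
$$
-\tilde g=\mathbb Ef(Z')\ge\mathbb Ef(Z)-\sqrt{2CRg}-g/c.
$$
Since $\mathbb Ef(Z)=g\ge0$ and $g+1\le R$,
$$
\tilde g+1\le C\sqrt{R(g+1)}\le CR. \tag{6}
$$

**Step 2: changing the measure.** We first show that $\mathbb E_{\widetilde Q}K_X\le CR$. This is immediate if $\sup_xK_x\le R$. If $\pi$ has at most $e^R$ support points, then
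$$
\mathbb E_{\widetilde Q}\ell_X(Z)\le\mathbb E_\gamma\log\sum_xe^{\ell_x}\le\log\sum_x\mathbb E_\gamma e^{\ell_x}\le R.
$$
For $0<\theta\le c/4$, Lemma D.2 gives $\mathbb E\exp\{\theta(K_X-\ell_X(Z))-C_0\theta^2K_X\}\le1$. By Lemma D.1(b),
$$
(1-C_0\theta)\,\mathbb E_{\widetilde Q}K_X\le R+\tilde g/\theta.
$$
The claim follows from (6) with $\theta=\min\{c/4,1/(2C_0)\}$.

Lemma D.2 also gives $\mathbb E\exp\{\theta|U_X(Z)|-C_0\theta^2K_X\}\le2$. Therefore
$$
\mathbb E_{\widetilde Q}|U_X(Z)|\le(\tilde g+1)/\theta+C\theta R.
$$
Take $\theta=\kappa\sqrt{(\tilde g+1)/R}$, which is at most $c/4$ by (6) if $\kappa$ is small enough. We obtain
$$
\mathbb E_{\widetilde Q}|U_X(Z)|\le C\sqrt{R(\tilde g+1)}. \tag{7}
$$

**Step 3: the energy of the weights.** Put $s=\sum_mw_m^2\le1$ and
$$
V_m=\frac{\mathcal AF_m}{F_m}=\mathbb E[U_X(z)\,|\,Z=z,M=m],\qquad V=\frac{\mathcal AF}{F}=\sum_mw_mV_m.
$$
Since $\mathcal Af=V-\|\nabla f\|^2$ has mean zero under $\gamma$, we have $\mathbb E_\gamma\|\nabla f\|^2=\mathbb E_\gamma V$. Applying $\mathcal A$ to $\pi_mF_m=w_mF$ and dividing by $F$ gives
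$$
w_mV_m=\mathcal Aw_m+2\nabla w_m\cdot\nabla f+w_mV.
$$
Multiply by $w_m$, sum over $m$ and integrate by parts twice:
$$
\begin{aligned}
\sum_m\mathbb E_\gamma\|\nabla w_m\|^2
&=\mathbb E_\gamma\Big[\nabla s\cdot\nabla f+sV-\sum_mw_m^2V_m\Big]\\
&=\mathbb E_\gamma\Big[s\|\nabla f\|^2-\sum_mw_m^2V_m\Big].
\end{aligned}
$$
Using $s\le1$ and $w_m\le1$, we conclude that
$$
\sum_m\mathbb E_\gamma\|\nabla w_m\|^2\le2\,\mathbb E_\gamma\sum_mw_m|V_m|\le2\,\mathbb E_{\widetilde Q}|U_X(Z)|. \tag{8}
$$

**Step 4: the logarithmic Sobolev inequality.** The inequality of Gross (1975) states that
$$
\mathbb E_\gamma[h^2\log h^2]-\mathbb E_\gamma h^2\log\mathbb E_\gamma h^2\le2\,\mathbb E_\gamma\|\nabla h\|^2.
$$
Apply it to each $w_m$, and write $a_m=\mathbb E_\gamma w_m^2$. Since $w^2\log(1/w^2)\le w$ on $[0,1]$, summation and (8) give
$$
\sum_ma_m\log\frac1{a_m}\le1+4\,\mathbb E_{\widetilde Q}|U_X(Z)|. \tag{9}
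$$
Let $\tilde\pi_m=\widetilde Q(M=m)=\mathbb E_\gamma w_m$. Then $a_m\le\tilde\pi_m$, so $\log(1/a_m)\ge H-(\log(\tilde\pi_m/\pi_m))_+$. By data processing and Lemma D.1(a),
$$
\sum_ma_m\log\frac1{a_m}\ge H\sum_ma_m-\sum_m\tilde\pi_m\Big(\log\frac{\tilde\pi_m}{\pi_m}\Big)_+\ge H\,\mathbb E_\gamma s-\tilde g-1.
$$
Combining this with (6), (7) and (9) gives
$$
H\,\mathbb E_\gamma s\le C\sqrt{R(\tilde g+1)}\le CR^{3/4}(g+1)^{1/4}.\qquad∎
$$

### C.2 Proof of Corollary 3.7

By Theorem 3.6 and Markov's inequality, $\gamma(s>1/2)\le2\omega$. Fix $z$ with $s(z)\le1/2$, and draw $X_1,X_2$ independently from $Q(\cdot|z)$. Their labels differ with probability at least $1/2$.

**Part (i).** We have
$$
\|G(z)\|^2=d-\tfrac12\mathbb E\|X_1-X_2\|^2\le(1-\delta/4)d.
$$
Thus $G(z)$ is at distance at least $\delta\sqrt d/8$ from the sphere.

**Part (ii).** Let $M$ be the codeword nearest to $X$. Necessarily $\rho\le\log2$, so the bound is trivial if $\Delta+1>d$. Otherwise Theorem 3.6 applies with $R=d$ and $H=\rho d$, and $2\omega$ gives the first term of the bound.

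For $z$ as above,
$$
\sum_iG_i(z)(1-G_i(z))=\tfrac12\mathbb E\operatorname{dist}(X_1,X_2)\ge\frac{\delta d-2r}{4}\ge\frac{\delta d}5.
$$
Let $J$ consist of the $\lceil\delta d/2\rceil$ coordinates with the largest summands. These summands add up to at least $\delta^2d/10=4r$.

If $\widehat X$ is within distance $r$ of the support, it is within distance $2r$ of a codeword. Condition on $z$ and on the coordinates of $\widehat X$ outside $J$. At most one codeword disagrees with these coordinates in at most $2r$ places, because two such words would be at distance at most $|J|+4r<\delta d$.

The number of disagreements with that codeword on $J$ is a sum of independent Bernoulli variables. Its mean is at least $\sum_{i\in J}G_i(1-G_i)\ge4r$. By Chernoff's bound, it is at most $2r$ with probability at most $e^{-r/2}=e^{-\delta^2d/80}$.

**Part (iii).** For each encoder, (2) is the unique optimal Bernoulli decoder up to a $\gamma$-null set. With this decoder,
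$$
-\mathcal L=\mathbb EK_X+\sum_i\mathrm{Ent}(X_i|Z).
$$
By dominated convergence, this is continuous in the finitely many parameters $(\mu(x),\Sigma(x))_{x\in\operatorname{supp}\pi}$. It tends to infinity with the means, and the covariances range over a compact set. A maximizer of $\mathcal L$ therefore exists.

By Proposition 3.2(ii), every maximizer has $\Delta=\mathcal O(\sqrt{d\log d})$, whether or not encoders are restricted to be diagonal. Part (ii) completes the proof. ∎

## D TECHNICAL LEMMAS

**Lemma D.1.** *Let $\nu\ll\nu'$ be probability measures. Then:*

*(a) $\mathbb E_\nu(\log\frac{\mathrm d\nu}{\mathrm d\nu'})_-\le1/e$.*

*(b) $\mathbb E_\nu W\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^W$ for every $\nu$-integrable $W$.*

*(c) $\nu(E)\log(1/\nu'(E))\le\mathrm{KL}(\nu\|\nu')+\log2$ for every event $E$.*

*Proof.* Part (a) follows from $u\log(1/u)\le1/e$. Part (b) is the Gibbs variational inequality. Part (c) is trivial if $\nu'(E)=0$, and otherwise follows from (b) with $W=\mathbf 1_E\log(1/\nu'(E))$. ∎

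For a Gaussian law $q=\mathcal N(\mu,\Sigma)$, let $\ell=\log(\mathrm dq/\mathrm d\gamma)$, and let $K$ and $v$ be its mean and variance under $q$. Work in an eigenbasis of $\Sigma$, with eigenvalues $u_j$, and write $z_j=\mu_j+\sqrt{u_j}\,\xi_j$. Direct computation gives
$$
\ell-K=\sum_j\Big[\mu_j\sqrt{u_j}\,\xi_j+\frac{u_j-1}{2}(\xi_j^2-1)\Big],
$$
$$
K=\frac12\sum_j\big[\mu_j^2+u_j-1-\log u_j\big],\qquad v=\sum_j\Big[\mu_j^2u_j+\frac{(u_j-1)^2}2\Big]. \tag{10}
$$
The identity $u-1-\log u=\int_1^u(y-1)y^{-1}\mathrm dy$ gives
$$
\frac{(u-1)^2}{2\max\{u,1\}}\le u-1-\log u\le\frac{(u-1)^2}{2\min\{u,1\}}. \tag{11}
$$

**Lemma D.2.** *Suppose $cI_k\preceq\Sigma\preceq c^{-1}I_k$. Then $v\ge2cK$ and $\mathbb E_q\|\nabla\ell\|^2\le CK$. Let $W$ be either $K-\ell$ or $U=e^{-\ell}\mathcal Ae^\ell$, and put $\Lambda(\theta)=\log\mathbb E_qe^{\theta W}$. Then $\Lambda(0)=\Lambda'(0)=0$, and for $|\theta|\le c/4$,*
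$$
|\Lambda''(\theta)-\operatorname{Var}_qW|\le C|\theta|\operatorname{Var}_qW,\qquad\Lambda(\theta)\le C_0\theta^2K.
$$

*Proof.* Equations (10) and (11) give $v\ge2cK$ and
$$
\sum_j\big[\mu_j^2+(u_j-1)^2\big]\le4K/c. \tag{12}
$$
We have $\partial_j\ell=\mu_j+(u_j-1)\xi_j/\sqrt{u_j}$, so (12) gives the gradient bound. Since $\partial_j^2\ell=1-1/u_j$ and $\partial_j\ell-z_j=-\xi_j/\sqrt{u_j}$,
$$
U=\sum_j\big[\partial_j^2\ell+(\partial_j\ell-z_j)\partial_j\ell\big]=-\sum_j\Big[\frac{\mu_j}{\sqrt{u_j}}\xi_j+\frac{u_j-1}{u_j}(\xi_j^2-1)\Big].
$$
In both cases, $W=\sum_j[\alpha_j\xi_j+\beta_j(\xi_j^2-1)/2]$ with $|\beta_j|\le2/c$. By (12), its variance $\sum_j(\alpha_j^2+\beta_j^2/2)$ is at most $CK$. Gaussian integration gives
$$
\Lambda(\theta)=\frac12\sum_j\Big[\frac{\theta^2\alpha_j^2}{1-\theta\beta_j}-\log(1-\theta\beta_j)-\theta\beta_j\Big],
$$
$$
\Lambda''(\theta)=\sum_j\Big[\frac{\alpha_j^2}{(1-\theta\beta_j)^3}+\frac{\beta_j^2}{2(1-\theta\beta_j)^2}\Big].
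$$
Since $|\theta\beta_j|\le1/2$, the estimate on $\Lambda''$ follows. Integrating it twice gives the bound on $\Lambda$. ∎

**Lemma D.3.** *For each $\eta\in(0,1)$ there is $t_0=t_0(c,\eta)$ with the following property. If $cI_k\preceq\Sigma\preceq c^{-1}I_k$ and $t_0\le t\le\sqrt v/t_0$, then*
$$
q\big(\ell\le K-t\sqrt v\big)\ge e^{-(1+\eta)t^2/2}.
$$

*Proof.* We use Cramér's exponential tilting. Choose $a>0$ with $(1+2a)(1+4a)\le1+\eta/4$. Let $W=K-\ell$ and $\theta=(1+2a)t/\sqrt v$. If $t_0$ is large, then $\theta$ is small, and Lemma D.2 gives
$$
\Lambda(\theta)\ge t^2/2,\qquad(1+a)t\sqrt v\le\Lambda'(\theta)\le(1+3a)t\sqrt v,\qquad\Lambda''(\theta)\le2v.
$$
Under the law $e^{\theta W-\Lambda(\theta)}q$, the variable $W$ has mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)$. By Chebyshev's inequality, it lies in $[t\sqrt v,(1+4a)t\sqrt v]$ with probability at least $1-2/(at)^2\ge1/2$. Undoing the tilt gives
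$$
q(W\ge t\sqrt v)\ge\tfrac12e^{\Lambda(\theta)-\theta(1+4a)t\sqrt v}\ge\tfrac12e^{-t^2/2-\eta t^2/4}.
$$
This proves the claim once $\eta t_0^2\ge4\log2$. ∎

**Lemma D.4.** *Let $\pi$ be supported on a code $\mathcal C$ of distance at least $D\ge2$. For any encoder and Bernoulli decoder, let $\psi(z)$ maximize $p(x|z)$ over $x\in\mathcal C$. Then*
$$
Q(\psi(Z)\ne X)\le6(\Delta+1)/D.
$$

*Proof.* We may round $D$ up to an integer. Fix $z$, write $p=p(\cdot|z)$, and draw $X_1,X_2$ independently from $p$. Condition on the set $J$ where they differ and on their common values outside $J$. Since $p$ is a product measure, $X_1$ is then uniform on the coordinates in $J$.

If $X_1$ and $X_2$ are distinct codewords, then $|J|\ge D$. At most $2^{|J|-D+1}$ codewords have the prescribed values outside $J$, because deleting $D-1$ coordinates is injective on $\mathcal C$. Hence $X_1$ and $X_2$ are distinct codewords with probability at most $2^{1-D}$.

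On the other hand, this probability equals
$$
\sum_{x\in\mathcal C}p(x)\big(p(\mathcal C)-p(x)\big)\ge p\big(\mathcal C\setminus\{\psi(z)\}\big)^2.
$$
Thus $P(X\in\mathcal C,\ X\ne\psi(Z))\le2^{-(D-1)/2}$. Since $X\in\mathcal C$ almost surely under $Q$, Lemma D.1(c) gives
$$
Q(\psi(Z)\ne X)\le\frac{2(\Delta+\log2)}{(D-1)\log2}\le\frac{6(\Delta+1)}D.\qquad∎
$$
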